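# Exact boundary observability for wave equations with a rough or vanishing time-dependent speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $c(t)\ge0$ be continuous and not identically zero on any interval. We prove that the one-side $C^2$ observability inequality of Guo and Wang for $u_{tt}=c^2(t)u_{xx}$, with inhomogeneous Dirichlet conditions, holds from every initial time if and only if $c$ is positive, has locally bounded variation and satisfies $\int_0^\infty c\,dt=\infty$. In contrast, with homogeneous Dirichlet conditions, uniqueness and a weighted space-time $L^2$ inequality pass from unit speed to every such speed, in any dimension, with the observation time measured by $\int c\,dt$.

**MSC:** 35L05, 93B07, 34A55

## 1 Introduction

We consider the nonautonomous wave equation
$$u_{tt}-c^2(t)u_{xx}=0\tag{1.1}$$
on $J\times[0,L]$, where $J=[t_0,t_0+T]$. Throughout, $c:\mathbb R\to[0,\infty)$ is measurable and locally bounded, and
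$$\tau(t_0,t):=\int_{t_0}^tc(t')\,dt'>0\quad\text{whenever }t_0<t.\tag{1.2}$$
The boundary and initial conditions are
$$u(t,0)=h(t),\qquad u(t,L)=\bar h(t),\qquad (u,u_t)|_{t=t_0}=(\varphi,\psi),\tag{1.3}$$
and the observed values are $k=u_x(\cdot,0)$ and $\bar k=u_x(\cdot,L)$.

For which continuous speeds do all $C^2$ solutions satisfy the one-side inequality
$$\|(\varphi,\psi)\|_{C^2\times C^1}\le C\big(\|k\|_{C^1(J)}+\|(h,\bar h)\|_{C^2(J)}\big),\tag{1.4}$$
or the two-sides inequality
$$\|(\varphi,\psi)\|_{C^2\times C^1}\le C\big(\|(k,\bar k)\|_{C^1(J)}+\|(h,\bar h)\|_{C^2(J)}\big)?\tag{1.5}$$

Extending work of Li [14], Guo and Wang [12] proved both inequalities for small solutions of quasilinear equations with a positive $C^1$ speed. Their model example is (1.1), for which they give the criteria $\int_Jc\ge2L$ and $\int_Jc\ge L$. They single out the case where observability holds from every initial time. They also stress that $c$ may come close to zero, unlike in an earlier multidimensional result of Cavalcanti.

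Rough speeds have mostly been studied in energy norms. The theory of the Cauchy problem begins with Colombini, De Giorgi and Spagnolo [8]; see [11] for a recent survey. Tarama [16] showed that energy estimates hold for positive Zygmund speeds, so bounded variation is not necessary there. For speeds depending on $x$, bounded variation suffices for energy observability, Hölder continuity does not [7], and a Zygmund condition does [10]. The variation also governs the dispersive estimates of [3]. These works give sufficient conditions and constructed counterexamples. We know of no earlier characterization of the individual speeds for which the $C^2$ theory holds.

We give one in Theorem 4.1. For a continuous speed, (1.4) holds from every initial time, for some $T$, exactly when $c>0$, $c\in BV_{\rm loc}$ and $\int_0^\infty c=\infty$. Theorem 4.2 shows that positivity and bounded variation are also necessary for (1.5) to hold from every initial time, even with $h=\bar h=0$, if the possible irregularity is confined to a short interval. Theorem 4.3 shows that uniqueness and a weighted $L^2$ inequality need neither property, in any dimension.

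The difficulty in the necessity proof is that $c$ has no regularity to start with, so multiple reflections cannot be treated as a perturbation. We instead reconstruct $c$ from its reflection coefficient. This is a local, continuous-time relative of Baxter's theorem [2]. It uses Krein's strings [9], the Schur algorithm for layered media [6] and Bennewitz's uniqueness argument [4]. The proof of Theorem 4.3 is a transmutation in the spirit of Ásgeirsson's mean value theorem; compare [15].

Section 2 gives examples, Section 3 relates transfer matrices to the variation of $c$, and Section 4 contains the main theorems. Section 5 discusses their scope. The constant $C$ may change from line to line.

## 2 Features of exact observability for rough or vanishing speeds

The first three examples illustrate the theorems of Section 4.

1) Let
$$c^2(t)=2+\sum_{j\ge1}2^{-j}\cos(2^jt).\tag{2.1}$$
This Weierstrass function is of Zygmund class and nowhere differentiable, so its variation is infinite on every interval. With $h=\bar h=0$, the one-side inequality in energy norms holds whenever $\int_Jc>2L$. Yet (1.4) fails for every $t_0$ and every $T$.

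2) If $c$ is continuous, positive and monotone, (1.4) holds whenever $\int_Jc\ge2L$, however poor the modulus of continuity.

3) For $c=t^2$ or $c=2+t\sin(1/t)$, there are initial times arbitrarily near $0$ from which (1.5) fails for every $T$, even with $h=\bar h=0$.

4) If a first-order term is present, zeros of $c$ can also destroy uniqueness. Let $\beta(t)=\frac L4\sin^3t$, $c=|\beta|\in C^2$ and $0\ne\Phi\in C_c^\infty(0,L/2)$. Then $u=\Phi(x-\int_0^t\beta)$ solves $u_{tt}-c^2u_{xx}=-\beta'u_x$. It vanishes near both ends for all time, although $\int_0^\infty c=\infty$.

## 3 Transfer matrices and the variation of the speed

For $\zeta\in\mathbb C$, the function $v(t)e^{\zeta x}$ solves (1.1) if
$$v'=\zeta w,\qquad w'=\zeta c^2v.\tag{3.1}$$
Denote the matrix taking $(v,w)(t_0)$ to $(v,w)(t)$ by
$$M(t_0,t)=\begin{pmatrix}A&B\\P&Q\end{pmatrix}.$$
Its entries are entire in $\zeta$ and its determinant is $1$. The functions $A,Q$ are even and $B,P$ are odd, with $A(0)=1$ and $B'(0)=t-t_0$. All four are positive when $\zeta>0$ and $t>t_0$.

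Let $\mathcal W$ be the algebra of functions $\int e^{\zeta s}d\mu(s)$, where $\mu$ is a finite real measure with compact support. Its norm is the total variation of $\mu$. We call $t>t_0$ *good for $t_0$* if $A(t_0,t)$ and $B(t_0,t)$ belong to $\mathcal W$.

Let $\mathcal L$ be the algebra of transforms $\int_{[0,\infty)}e^{-\zeta s}d\mu(s)$ that converge absolutely for large $\zeta$. Since $\int_{(0,\infty)}e^{-\zeta s}d|\mu|\to0$ as $\zeta\to+\infty$, a Neumann series shows that
$$\text{an element of }\mathcal L\text{ with }\mu(\{0\})\ne0\text{ is invertible in }\mathcal L.\tag{3.2}$$

**Lemma 3.1.** *Write $\tau=|\tau(t_0,t)|$.*

*(a) For each $\varepsilon>0$, $|M|\le C_\varepsilon e^{\tau|\operatorname{Re}\zeta|+\varepsilon|\zeta|}$, uniformly for $t_0,t$ in a compact interval. If an entry belongs to $\mathcal W$, its measure is supported in $[-\tau,\tau]$.*

*(b) If $t$ is good for $t_0$, the measures of $A$ and $B$ have positive atoms at $\tau$, and $1/(BQ)=O(e^{-2\tau\zeta})$ as $\zeta\to+\infty$.*

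*(c) If $\log c$ has bounded variation on a compact interval, the entries of $M$ are uniformly bounded in $\mathcal W$ for $t_0,t$ in that interval.*

*(d) If $t$ is good for $t_0$, $F$ is entire of exponential type and $FB\in\mathcal W$, then $F\in\mathcal W$.*

*(e) Suppose that $|U_{xx}(t,L/2)|\le C\|(U,U_t)(t_0)\|_{C^2[0,L]\times C^1[0,L]}$ for all finite sums $U$ of real solutions $v(t)e^{\zeta x}$. Then $A,B\in\mathcal W$. The same bound for $U_{tx}$ gives $P,Q\in\mathcal W$.*

**Proof.** (a) We use an approximate energy as in [8]. Mollifying $c+\delta$ for small $\delta>0$ gives a smooth $\gamma>0$ with $\int|c^2-\gamma^2|/\gamma$ arbitrarily small. This integral dominates $\int|c-\gamma|$. The function $e=\gamma^2|v|^2+|w|^2$ satisfies
$$|e'|\le\Big(\frac{2|\gamma'|}\gamma+2\gamma|\operatorname{Re}\zeta|+|\zeta|\frac{|c^2-\gamma^2|}\gamma\Big)e.$$
Gronwall's inequality gives the bound, and the Paley–Wiener–Schwartz theorem gives the support.

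(b) The atoms are $\alpha=\lim e^{-\tau\zeta}A\ge0$ and $\beta=\lim e^{-\tau\zeta}B\ge0$, as $\zeta\to+\infty$. For $\zeta,\theta>0$, the solution starting at $(1,\theta)$ is positive and satisfies
$$(vw)'=\zeta(w^2+c^2v^2)\ge2\zeta c\,vw,\qquad (w/v)'=\zeta\big(c^2-(w/v)^2\big).$$
If $c\le K$ on $[t_0,t]$, it follows that at time $t$
$$vw\ge\theta e^{2\tau\zeta},\qquad w/v\le K\coth\big(K\zeta(t-t_0)\big).$$
Hence $K(\alpha+\theta\beta)^2\ge\theta$ for every $\theta>0$, which forces $\alpha,\beta>0$. For large $\zeta$ we now have $P/Q<A/B\le C$. Taking $\theta=1$ gives
$$e^{2\tau\zeta}\le(A+B)(P+Q)\le CBQ.$$

(c) First let $c$ be a step function, and use the variables $\sqrt c\,v\pm w/\sqrt c$. A layer of constant speed multiplies them by $e^{\pm\zeta\Delta\tau}$. A jump of size $2\theta$ in $\log c$ acts by the matrix with diagonal entries $\cosh\theta$ and off-diagonal entries $\sinh\theta$. In these variables the norms of the entries are therefore at most $\exp(\frac12\operatorname{Var}\log c)$. In general, approximate $\log c$ by step functions with no larger variation and take weak-* limits of the measures.

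(d) By (b) and (3.2), $e^{-R\zeta}F\in\mathcal L$ for some $R$. Thus, for large $\zeta_0$, the function $\lambda\mapsto F(\zeta_0+i\lambda)$ is the Fourier transform of a finite measure. It has exponential type, so the measure has compact support.

(e) Extend the functional $(U,U_t)(t_0)\mapsto U_{xx}(t,L/2)$ to $C^2\times C^1$ by the Hahn–Banach theorem. Applying it to $(e^{\zeta x},0)$ gives
$$\zeta^2Ae^{\zeta L/2}=a_0+a_1\zeta+\zeta^2\int_{[0,L]}e^{\zeta x}d\mu(x).$$
Letting $\zeta\to0$ shows that $a_0=a_1=0$, so $A\in\mathcal W$. The data $(0,\zeta e^{\zeta x})$ give $B\in\mathcal W$. The second row is treated in the same way. ∎

We need finite propagation in both coordinate directions. Put $G_N(x)=\sqrt{N/\pi}\,e^{-Nx^2}$.

**Lemma 3.2 (Propagation in $t$).** *Let $\varphi,\psi$ be continuous on $\mathbb R$, of at most exponential growth. Then*
$$u_N=A(\partial_x)(G_N*\varphi)+(B/\zeta)(\partial_x)(G_N*\psi)$$
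*solves (1.1) with data $G_N*(\varphi,\psi)$ at $t_0$. If $\varphi=\psi=0$ for $|x-x_0|<\ell$, then $u_N$, $\partial_tu_N$ and all their $x$-derivatives tend to zero as $N\to\infty$, locally uniformly in $|x-x_0|+|\tau(t_0,t)|<\ell$.*

**Proof.** Let $F=A$ or $B/\zeta$. By Lemma 3.1(a) and Pólya's representation [5, Ch. 5], the Borel transform $F^\sharp$ is holomorphic outside $[-\tau,\tau]$. For entire $g$,
$$F(\partial_x)g(x)=\frac1{2\pi i}\oint F^\sharp(\omega)g(x+\omega)\,d\omega,$$
with bounds locally uniform in $t$. The equation follows from (3.1). The smoothed data tend to zero locally uniformly in $|\operatorname{Im}x|<\ell-|\operatorname{Re}x-x_0|$. It remains to take the contour close to $[-\tau,\tau]$. ∎

For a compact interval $I$, let $H=L^2(I,c^2dt)$. By (1.2), $H_0^1(I)$ embeds injectively in $H$. The embedding is also compact and dense. Let $\Lambda^2=-c^{-2}\partial_t^2$ be the positive operator in $H$ defined by the form $\int|y'|^2dt$ on $H^1_0(I)$, and put $S(s)=\Lambda^{-1}\sin(s\Lambda)$.

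Write $\Lambda e_j=\lambda_je_j$ with $(e_j)$ orthonormal in $H$. The min-max principle and the eigenvalue equation give
$$\lambda_j\ge j/C,\qquad\|e_j\|_{C^1}\le C\lambda_j^3.\tag{3.3}$$

**Lemma 3.3 (Propagation in $x$).** *Let $f\in H$ vanish outside a closed set $E$, and put $d(t)=\min_{t'\in E}|\tau(t',t)|$. Then $S(s)f$ vanishes where $d(t)\ge|s|$.*

**Proof.** Let $z=S(s)f$ with $s\ge0$. Take a smooth nondecreasing $\chi$ that vanishes exactly on $(-\infty,0]$. For finite eigenfunction sums,
$$\frac d{ds}\int_I\chi(d-s)(c^2z_s^2+z_t^2)\,dt=-\int_I\chi'(d-s)(c^2z_s^2+z_t^2+2d'z_sz_t)\,dt\le0,$$
because $|d'|\le c$. By density, the weighted energy is nonincreasing for all data in $H$. For the given $f$ it starts at zero, so $cz_s=0$ where $d>s$. Integration in $s$, continuity and (1.2) finish the proof. ∎

The next lemma is the main step.

**Lemma 3.4 (Recovery of the speed).** *If the times good for $t_0$ are dense in a right neighbourhood of $t_0$, then on some $[t_0,t_0+\delta]$ the speed agrees almost everywhere with a positive function whose logarithm has bounded variation.*

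**Proof.** Take $t_0=0$, fix a good time $t_1$ and put $m=A(0,t_1)/B(0,t_1)$. By Lemma 3.1(b) and (3.2), $m\in\mathcal L$ and $m_0=\lim_{\zeta\to+\infty}m>0$. Applying (3.2) again,
$$\frac{m-m_0}{m+m_0}=\int_{(0,\infty)}e^{-\zeta s}d\varrho(s)$$
for a measure $\varrho$ and large $\zeta$. Choose $0<\varepsilon<\tau(0,t_1)$ so that $\kappa=|\varrho|((0,2\varepsilon])<1$. Define
$$\tilde r=\int_{(0,2\varepsilon]}e^{-\zeta s}d\varrho(s),\qquad\tilde m=m_0\frac{1+\tilde r}{1-\tilde r}.$$
Then
$$m-\tilde m=O(e^{-2\varepsilon\zeta})\quad(\zeta\to+\infty).\tag{3.4}$$
For $\zeta>0$, the solution of (3.1) starting at $(1,-m)$ equals $(0,-1/B(0,t_1))$ at $t_1$. Solving backward shows that $v>0>w$ on $[0,t_1)$. Hence the entries of $M(0,t)$ satisfy
$$P/Q\le m\le A/B\qquad(0<t<t_1).\tag{3.5}$$

*Construction of a comparison speed.* Let $\eta=\varepsilon/N$, and run the Schur algorithm
$$f_0(z)=\sum_{j=1}^N\varrho\big((2(j-1)\eta,2j\eta]\big)z^j,\qquad\gamma_j=f_j(0),\qquad f_{j+1}=\frac{f_j-\gamma_j}{z(1-\gamma_jf_j)}.$$
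Let $\|f\|$ be the sum of the absolute values of the Taylor coefficients. Then $\|f_0\|\le\kappa$ and, inductively,
$$\|f_{j+1}\|\le\frac{\|f_j\|-|\gamma_j|}{1-|\gamma_j|\,\|f_j\|}=\tanh\big(\operatorname{artanh}\|f_j\|-\operatorname{artanh}|\gamma_j|\big).$$
Thus $\|f_j\|\le\kappa$ and $\sum_j\operatorname{artanh}|\gamma_j|\le\operatorname{artanh}\kappa$.

Put $c_{-1}=m_0$ and $c_j=c_{j-1}(1+\gamma_j)/(1-\gamma_j)$. Let $c^{(N)}$ take the values $c_0,c_1,\dots$ on consecutive intervals of lengths $\eta/c_j$, starting at $0$. Both the variation and the supremum norm of $\log(c^{(N)}/m_0)$ are at most $2\operatorname{artanh}\kappa$.

Fix $\zeta>0$ and put $z=e^{-2\eta\zeta}$. Solve (3.1) for this speed from $(1,-m_N)$, where
$$m_N=m_0\frac{1+f_0(z)}{1-f_0(z)}.$$
Consider the ratios $r_j=(w+c_jv)/(w-c_jv)$. Initially $r_{-1}=f_0(z)$, and always $r_j=(r_{j-1}-\gamma_j)/(1-\gamma_jr_{j-1})$. In layer $j$ we have $r_j'=2\zeta c_jr_j$. By induction, $r_j$ goes from $zf_{j+1}(z)$ to $f_{j+1}(z)$ across that layer. Hence $|r_j|<1$ there, which means that $v>0>w$ at all times.

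By Helly's theorem, a subsequence of $c^{(N)}$ converges pointwise to a speed $\tilde c$ whose logarithm is bounded and has bounded variation. Also $m_N\to\tilde m$. Marking the quantities belonging to $\tilde c$ by tildes, we get
$$\tilde P/\tilde Q\le\tilde m\le\tilde A/\tilde B\quad\text{at all positive times}.\tag{3.6}$$

*Identification of the two speeds.* Let $t$ be good for $0$, with $\sigma=\tau(0,t)<\varepsilon$. Choose $\tilde t$ with $\tilde\tau(0,\tilde t)=\sigma$, and consider $M(0,t)$ and $\tilde M(0,\tilde t)$. The intervals in (3.5) and (3.6) have lengths $1/(BQ)$ and $1/(\tilde B\tilde Q)$. By Lemma 3.1(a)–(c) and (3.4),
$$F:=A\tilde B-\tilde AB=B\tilde B\cdot O(e^{-2\sigma\zeta})=O(1)\quad(\zeta\to+\infty).$$
The function $F$ is odd and belongs to $\mathcal W$. It therefore has exponential type and is bounded on both axes. The Phragmén–Lindelöf principle in each quadrant makes it constant, so $F=0$. In particular $F'(0)=\tilde t-t=0$.

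Thus $\tau(0,t)=\tilde\tau(0,t)$ for a dense set of small $t$, and $c=\tilde c$ almost everywhere on a right neighbourhood of $0$. ∎

Reflecting time about $t_1$ replaces $M(t,t_1)$ by the matrix with $A$ and $Q$ exchanged. So Lemma 3.4 has a **left-hand version**: its conclusion holds to the left of $t_1$ if the entries of $M(t,t_1)$ belong to $\mathcal W$ for all nearby $t<t_1$.

**Lemma 3.5.** *Let $c$ be continuous and $\ell>0$. Suppose that, for every $t_0$, the good times are dense in $\{t>t_0:\tau(t_0,t)<\ell\}$. Then $c>0$ and $c\in BV_{\rm loc}(\mathbb R)$.*

**Proof.** Fix $t_1$. By Lemma 3.4, $\log c$ has bounded variation on some $[t_1,t_2]$ with $\tau(t_1,t_2)<\ell/2$. Let $t<t_1$ with $\tau(t,t_1)<\ell/2$, and choose $t'<t''$ in $(t_1,t_2)$, both good for $t$. Then
$$(A,B)(t,t'')=A(t',t'')\,(A,B)(t,t')+B(t',t'')\,(P,Q)(t,t').$$
By Lemma 3.1(c) and (d), $P(t,t')$ and $Q(t,t')$ belong to $\mathcal W$. Hence so do the entries of $M(t,t_1)=M(t_1,t')^{-1}M(t,t')$. The left-hand version of Lemma 3.4 now applies. Since $c$ is continuous, it is positive and has bounded variation in a full neighbourhood of $t_1$. ∎

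This already settles the range of validity of [12, Corollary 3.1] for (1.1).

**Corollary 3.1 (Cauchy problem).** *Let $c$ be continuous, and put $D=\{(t,x):t\in J,\ \tau(t_0,t)\le x\le L-\tau(t_0,t)\}$. An estimate*
$$\|u\|_{C^2(D)}\le C(t_0,T)\|(\varphi,\psi)\|_{C^2\times C^1}$$
*holds for all $t_0,T$ and all $C^2$ solutions if and only if $c>0$ and $c\in BV_{\rm loc}$.*

**Proof.** Necessity follows from Lemmas 3.1(e) and 3.5. Conversely, put $R_\pm=u_{tx}\pm cu_{xx}$. In the Stieltjes sense,
$$dR_\pm=\pm u_{xx}\,dc\quad\text{along }x\pm\tau(t_0,t)=\text{const}.\tag{3.7}$$
For solutions smooth in $x$ this is a direct computation. It extends to $C^2$ solutions by mollification in $x$ and continuity. Since $2cu_{xx}=R_+-R_-$, Gronwall's inequality for the atomless measure $|dc|$ bounds the second derivatives on $D$. Integration in $t$ bounds the remaining terms. ∎

## 4 Exact boundary observability for rough or vanishing speeds

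**Theorem 4.1 (One-side observation).** *Let $c\ge0$ be continuous and satisfy (1.2).*

*(i) If (1.4) holds for one pair $(t_0,T)$, then $c$ is positive and has bounded variation on some $[t_0,t_0+\delta]$.*

*(ii) If $c$ is positive and has bounded variation on $J$, then (1.4) holds if and only if $\int_Jc\ge2L$.*

*(iii) For every $t_0$ there is a $T$ for which (1.4) holds, if and only if*
$$c>0,\qquad c\in BV_{\rm loc}(\mathbb R),\qquad\int_0^\infty c\,dt=\infty.$$

**Proof.** We first claim that (1.4) makes the good times dense in $\{t>t_0:\tau(t_0,t)<L\}$. Take $t_0=0$. The inequality persists when $T$ increases. It therefore suffices to prove density in $(0,b)$ when $b<T$ and $\ell=\tau(0,b)<L$. We write $s=x-L$.

*Step 1: solutions invisible at $x=0$.* Use the operator $\Lambda$ on $I=[-1,T]$. Let $\mathcal V$ be the span of the functions
$$p(\cdot,s)=\int_0^\infty\phi(s-\sigma)S(\sigma)f\,d\sigma,$$
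where $\phi\in C_c^\infty(-\ell,0)$ and $f\in H$ vanishes outside $[-1,0]$. They are smooth in $s$ with values in $H_0^1(I)$. For $t\ge0$ they satisfy $p_{tt}=c^2p_{ss}$, so they are $C^2$ there. By Lemma 3.3 they vanish for $t\ge0$ and $s\le\tau(0,t)-\ell$.

For $p\in\mathcal V$, put
$$u(t,s)=\int_{-\ell}^s(s-s')p(t,s')\,ds',\qquad q=u_{ts}.$$
Then $u$ is a $C^2$ solution with $h=k=0$. Moreover $\bar h''=c^2p(\cdot,0)$, and $\bar h=0$ on $[b,T]$. Thus (1.4) gives
$$\sup_{-\ell\le s\le0}\big(|p(0,s)|+|q(0,s)|\big)\le C\sup_{0\le t\le b}|p(t,0)|.\tag{4.1}$$
Since $p_t=q_s$ and $q_t=c^2p_s$, every solution of (3.1) satisfies
$$\frac d{dt}\int_{-\ell}^0(qv\cosh\zeta s+pw\sinh\zeta s)\,ds=c^2v\,p(t,0).$$
Integrating over $[0,T]$ and writing $g=p(\cdot,0)$, we obtain
$$\begin{aligned}\int_0^bgc^2A(0,t)\,dt&=-\int_{-\ell}^0q(0,s)\cosh\zeta s\,ds,\\ \int_0^bgc^2B(0,t)\,dt&=-\int_{-\ell}^0p(0,s)\sinh\zeta s\,ds.\end{aligned}\tag{4.2}$$

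*Step 2: density of the traces.* We show that these $g$ are dense in $X=\{g\in C[0,b]:g(b)=0\}$. Let a finite measure $\nu$ on $[0,b)$ annihilate them. As $\nu\in H^{-1}(I)$, the series
$$Z(s)=\sum_j\langle\nu,e_j\rangle\lambda_j^{-1}\sin(\lambda_js)\,e_j$$
defines a continuous $H$-valued function, and $(Z(s),f)_H=\langle\nu,S(s)f\rangle$. Varying $\phi$ and $f$ shows that $Z(s)=0$ on $[-1,0]$ for $0<s<\ell$. By oddness this holds for $|s|<\ell$.

Convolve $Z$ in $s$ with an even mollifier $\rho_\eta$ supported in $[-\eta,\eta]$. By (3.3), the series for the resulting function $Z_\eta$ converges absolutely in $C^1$. Its Cauchy data at $t=0$ are bounded and vanish for $|s|<\ell-\eta$. Term by term, the solution that Lemma 3.2 associates with these data is $G_N*Z_\eta$. Hence $Z_\eta=0$ for $t\ge0$ and $|s|+\tau(0,t)<\ell-\eta$.

For $y\in C_c^\infty(-1,b)$ and small $\eta$, it follows that
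$$0=(\partial_sZ_\eta(0),y)_H=\langle\nu,\widehat{\rho_\eta}(\Lambda)y\rangle.$$
The right side tends to $\langle\nu,y\rangle$ as $\eta\to0$. So $\nu=0$, and the traces are dense.

*Step 3: concentration at one time.* By (4.1) and Step 2, the map $g\mapsto(p,q)(0,\cdot)$ extends to a bounded operator $\mathcal K:X\to C([-\ell,0];\mathbb R^2)$. The identities (4.2) extend with it.

Fix a nonzero $g\in X$ with $0\le g\le1$, supported in a prescribed compact subinterval of $(0,b)$. Split it into finitely many nonzero continuous functions $g_j\ge0$ whose supports have diameter at most $1/N$. Every sum $\sum\pm g_j$ has norm at most $1$. Choosing the signs separately for each $s$ and each component gives $\sum_j|\mathcal Kg_j(s)|\le C$. Hence
$$\sum_j\|\mathcal Kg_j\|_{L^1}\le C\ell=C'\sum_j\int c^2g_j\,dt,\qquad C'=\frac{C\ell}{\int c^2g\,dt}.$$
For some $j$, therefore, $\|\mathcal Kg_j\|_{L^1}\le C'\int c^2g_j$. Apply (4.2) to $g_j/\int c^2g_j$ and let $N\to\infty$. Along a subsequence the supports shrink to a point $t$, and the measures on the right converge weak-*. Thus $t$ is good, and the claim is proved. Lemma 3.4 now gives (i).

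*Step 4: proof of (ii).* Suppose that $\int_Jc\ge2L$. Let $\mathcal O$ be the sum of the norms on the right of (1.4). On $x=0$ we have $R_\pm=k'\pm h''/c$. From any point of
$$D_r=\{(t,x)\in J\times[0,L]:x\le\min(\tau(t_0,t),\tau(t,t_0+T))\},$$
both characteristics reach $x=0$ within $D_r$. By (3.7), the quantity $Y=\sup_{D_r}e^{-\kappa x}(|R_+|+|R_-|)$ satisfies
$$Y\le C\mathcal O+CY\sup_{t\in J}\int_Je^{-\kappa|\tau(t,t')|}\,|dc|(t').$$
The last supremum tends to zero as $\kappa\to\infty$, because $|dc|$ has no atoms. Hence $|R_\pm|\le C\mathcal O$ on $D_r$. This set contains the whole segment $t=t_*$, where $\tau(t_0,t_*)=L$.

From a point with $t<t_*$, follow each characteristic forward until it reaches $t=t_*$ or $x=0$. At $x=L$, reflect it using $R_+-R_-=2\bar h''/c$. Then (3.7) and Gronwall's inequality bound $\varphi''$ and $\psi'$ by $C\mathcal O$. The values $\varphi(0),\varphi'(0),\psi(0)$ equal $h(t_0),k(t_0),h'(t_0)$. This proves (1.4).

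If instead $\int_Jc=2\sigma<2L$, choose $t_*$ with $\tau(t_0,t_*)=\sigma$. Take a nonzero $\Phi\in C_c^\infty(\sigma,2L-\sigma)$ that is odd about $L$. Let $u(t,\cdot)$ be its convolution with the even measure of $A(t_*,t)$, given by Lemma 3.1(c). Taking Fourier transforms shows that $u$ is a $C^2$ solution with nonzero Cauchy data at every time. It is odd about $L$ and supported in $0<x<2L$. Thus $h=\bar h=k=0$, and (1.4) fails.

Finally, suppose that (1.4) holds from every initial time. The claim and Lemma 3.5 give $c>0$ and $c\in BV_{\rm loc}$. By (ii), $\int_{t_0}^\infty c\ge2L$ for every $t_0$, so the integral diverges. The converse in (iii) follows from (ii). ∎

**Theorem 4.2 (Two-sides observation).** *Let $c\ge0$ be continuous and satisfy (1.2).*

*(i) If $c$ is positive and has bounded variation on $J$, and $\int_Jc\ge L$, then (1.5) holds.*

*(ii) Let $0<\tau(a,b)<L/4$, and let $c$ be positive and of locally bounded variation on $[b,\infty)$. Suppose that for each $t_0\in[a,b)$ there is a $T$ such that (1.5) holds for all $C^2$ solutions with $h=\bar h=0$. Then $c$ is positive and has bounded variation on $[a,b]$.*

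**Proof.** For (i), apply the first estimate of Step 4 from both ends. The two domains together contain the segment where $\tau(t_0,t)=L/2$. The backward estimate is unchanged.

For (ii), fix $t_0\in[a,b)$ and enlarge $T$ so that $t_0+T>b$. Put $\sigma=\tau(a,b)$, and choose $\chi\in C_c^\infty(\sigma,L-\sigma)$ equal to $1$ near $[L/2-\sigma,L/2+\sigma]$.

Let $U$ be a finite sum of real solutions $v(t)e^{\zeta x}$. Extend $\chi\,(U,U_t)(b)$ to odd $2L$-periodic functions. Let $u_N$ be the corresponding solution in Lemma 3.2, with initial time $b$. It has $h=\bar h=0$.

On $[t_0,b]$, both observations of $u_N$ tend to zero in $C^1$ by Lemma 3.2. On $[b,t_0+T]$, their $C^1$ norms are at most $C\|(U,U_t)(b)\|_{C^2\times C^1}$ by Lemma 3.1(c). Lemma 3.2 also applies to $u_N-G_N*U$ near $x=L/2$. Passing to the limit in (1.5) gives
$$|U_{xx}(t_0,L/2)|+|U_{tx}(t_0,L/2)|\le C\|(U,U_t)(b)\|_{C^2\times C^1}.$$
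By Lemma 3.1(e), $M(b,t_0)$ has entries in $\mathcal W$. So does $M(t,t')=M(b,t')M(b,t)^{-1}$ for all $t,t'\in[a,b]$. Both versions of Lemma 3.4 and the compactness of $[a,b]$ give the conclusion. ∎

We turn to what survives for all speeds satisfying (1.2). Let $\Omega\subset\mathbb R^n$ be a bounded connected smooth domain, and let $\Gamma\subset\partial\Omega$ be open and nonempty. Put $d_\Gamma=\sup_{x\in\Omega}\operatorname{dist}_\Omega(x,\Gamma)$.

We recall two facts about finite-energy Dirichlet solutions of $V_{ss}=\Delta V$. By the Holmgren–John theorem (see [13]), $V=0$ if $\partial_\nu V$ vanishes on $\Gamma$ for a time longer than $2d_\Gamma$. Under the hypotheses of Bardos, Lebeau and Rauch [1], including geometric control in time $T_*$,
$$\|\nabla V(0)\|_{L^2}^2+\|V_s(0)\|_{L^2}^2\le K\int_0^{T_*}\|\partial_\nu V\|_{L^2(\Gamma)}^2\,ds.\tag{4.3}$$
For one endpoint of $(0,L)$, this holds with $T_*=2L$.

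**Theorem 4.3 (Observation in any dimension).** *Let $c\ge0$ be measurable, locally bounded and satisfy (1.2). Let $u\in C(J;H^2\cap H_0^1(\Omega))$ solve $u_{tt}=c^2(t)\Delta u$.*

*(i) If $\int_Jc>2d_\Gamma$ and $\partial_\nu u=0$ on $J\times\Gamma$, then $u=0$.*

*(ii) Suppose that (4.3) holds and $\int_Jc>T_*$. Put*
$$J_*=\{t:\tau(t_0,t)>T_*/2,\ \tau(t,t_0+T)>T_*/2\}.$$
*Then, with a constant independent of $c$,*
$$\int_{J_*}c^2\|\nabla u\|_{L^2}^2\,dt\le KT_*\int_Jc^2\|\partial_\nu u\|_{L^2(\Gamma)}^2\,dt.\tag{4.4}$$

*(iii) Suppose, in addition to the hypotheses of (ii), that $\inf_Jc>0$ and that $c^2$ is of Zygmund class. Then*
$$\|\nabla u(t_0)\|_{L^2}^2+\|u_t(t_0)\|_{L^2}^2\le C\int_J\|\partial_\nu u\|_{L^2(\Gamma)}^2\,dt.$$

**Proof.** In case (i), choose $T_*$ with $2d_\Gamma<T_*<\int_Jc$ and define $J_*$ as in (ii). Use the operator $\Lambda$ on $J$.

Let $y''=-\lambda^2c^2y$ on $J$, with no boundary conditions. Let $f\in H$ have compact support in $J_*$. For $|s|\le T_*/2$, Lemma 3.3 shows that $S(s)f$ vanishes near the ends of $J$. Therefore $\theta(s)=(S(s)f,y)_H$ satisfies
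$$\theta''=-\int_J\partial_t(S(s)f)\,y'\,dt=-\lambda^2\theta,\qquad\theta(0)=0,\quad\theta'(0)=(f,y)_H.$$
Computing $\theta'$ and using self-adjointness, we find that $\cos(s\Lambda)y=\cos(s\lambda)y$ on $J_*$.

Expand $u$ in Dirichlet eigenfunctions of $\Omega$ and apply this to each coefficient. The expansion converges in $L^2(J;H^2)$, so
$$\partial_\nu\cos(s\sqrt{-\Delta})u(t)=\big(\cos(s\Lambda)\partial_\nu u\big)(t),\qquad|s|\le T_*/2,\tag{4.5}$$
in $L^2(J_*,c^2dt;L^2(\Gamma))$.

In case (i) the right side vanishes. By continuity and (1.2), the left side vanishes for every $t\in J_*$. The Holmgren–John theorem gives $u(t)=0$ there. Each coefficient of $u$ then vanishes on an interval, hence on $J$.

For (ii), apply (4.3) on $[-T_*/2,T_*/2]$ to $V(s)=\cos(s\sqrt{-\Delta})u(t)$, whose conserved energy is $\|\nabla u(t)\|_{L^2}^2$. Integrate over $J_*$ against $c^2dt$. Then (4.5) and $\|\cos(s\Lambda)\|\le1$ give (4.4).

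For (iii) we use Tarama's theorem [16]: for such speeds, the values of $\lambda^2y^2+y'^2$ at any two times in $J$ are comparable, uniformly in $\lambda$. Choose $0\le\chi\in C_c^\infty(J_*)$ with integral $1$. Then
$$\int\chi y'^2\,dt=\int\big(\chi\lambda^2c^2+\chi''/2\big)y^2\,dt.$$
Since the eigenvalues and $c$ are bounded away from zero, it follows that
$$(\lambda^2y^2+y'^2)(t_0)\le C\int_{J_*}c^2\lambda^2y^2\,dt.$$
Sum over the eigenfunctions and use (4.4). ∎

## 5 Remarks

**Remark 5.1.** Equation (1.1) has the form studied in [12]. Hence [12, Theorem 4.2] cannot be extended to any class that contains even one continuous speed $c(t)$, satisfying (1.2) and $\int_0^\infty c=\infty$, which has a zero or has infinite variation on a bounded interval. Our sufficiency results concern only the linear equation.

**Remark 5.2.** The obstruction also affects the constants for smooth speeds. Let $c_j^2$ be the partial sums of (2.1), and fix $t_0$ and $T>2L$. These speeds lie in $[1,\sqrt3]$ and are bounded in every $C^\alpha$ with $\alpha<1$. Nevertheless their best constants in (1.4) tend to infinity. Otherwise, along a subsequence, Step 3 would give good times with uniform $\mathcal W$ bounds in every prescribed interval just to the right of $t_0$. Their limits would be good for the speed (2.1), contradicting Lemma 3.4.

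**Remark 5.3.** The necessity proof in Theorem 4.1 uses nonzero boundary functions $\bar h$, which the inequality of [12] allows. For homogeneous conditions or two-sides observation, necessity is proved only under the localization hypothesis of Theorem 4.2(ii). We also do not obtain an explicit lower bound for the observability constant in terms of $\operatorname{Var}\log c$.
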